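# NONPARAMETRIC ESTIMATION OF STABLE ZEROS AND EXTREMA OF REGRESSION FUNCTIONS AT THE POINTWISE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that a regression function $m:[0,1]^d\to\mathbb R^q$, $q\le d$, of known Hölder smoothness $\beta$ is observed at $n$ random points, with sub-Gaussian errors and a design density bounded from below. We look for a point at which $|m|$ is small. The pointwise rate $n^{-\beta/(2\beta+d)}$ is attainable whenever no continuous perturbation of size $C(\log n/n)^{\beta/(2\beta+d)}$ can remove all zeros of $m$. No uniqueness, monotonicity or nondegeneracy is assumed, and the rate is minimax for $q=d$. If $C$ is replaced by a small constant, the minimax rate is the slower rate of uniform estimation. Similar upper bounds hold for local minima and for other locally defined points whose existence is stable. For $q=d$, under sign conditions on the faces of the cube, we give a polynomial-time sequential procedure of fixed accuracy whose expected sample size has optimal order. The proofs rest on a selection form of the Lovász local lemma.

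AMS 2020 Subject classifications: Primary: 62G08. Secondary: 62L12, 62C20, 60C05.

Keywords and Phrases: Passive design, zeros and extrema, fixed points, selection bias, local lemma, minimax rates.

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)$ with values in $D\times\mathbb R^q$, where $D=[0,1]^d$, and put $m(x)=E(Y|X=x)$. We want to find a zero or an extremum of $m$. As in Härdle and Nixdorf (1986), the design points are supplied by nature, so a promising candidate cannot be checked by sampling more often near it.

A function of smoothness $\beta$ can be estimated at a given point, and uniformly over $D$, at the respective rates

$$r_n=n^{-\beta/(2\beta+d)},\qquad \psi_n=(\log n/n)^{\beta/(2\beta+d)};$$

see Stone (1980, 1982). Stochastic approximation finds a zero at the rate $r_n$ if the zero is unique and the function everywhere points the way to it. Without such structure one may estimate the whole function and take a zero of the estimate. This guarantees only the rate $\psi_n$. Where $m$ is small, noise can create many false zeros, and these sit exactly where the estimate is worst. The question is which property of $m$ separates the two rates.

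We show that it is enough for the *existence* of a zero to be stable. Under the smoothness, design and noise conditions of Section 2, suppose that every continuous function within distance $C_0\psi_n$ of $m$ has a zero. Then there is an estimator $\hat\theta_n$ with $|m(\hat\theta_n)|$ of order $r_n$. Nothing is assumed about the number or the shape of the zeros, or about the topological reason for their existence. When the margin $C_0\psi_n$ is reduced to $c_0\psi_n$, the minimax rate is $\psi_n$.

The procedure divides $D$ into cells and estimates $m$ by local polynomials. A cell $i$ receives a score $u(i)$. This is the least cost of first altering the estimate in some cells and then walking from $i$ past all the zeros that remain. Among the cells containing or adjacent to a zero of the estimate, we draw one with probability proportional to

$$(1)\qquad (2\Delta)^{-u(i)},\qquad \Delta=3^d-1,$$

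and we report such a zero. Since some zero survives every admissible alteration, the weights (1) concentrate near the zeros of the estimate. Since the data in one cell can change the scores only by a constant, the draw cannot favor cells with large errors.

The argument uses only that being a zero is a local property. It therefore extends to local minima, fixed points and variational inequalities. For $q=d$, under the sign conditions of the Poincaré–Miranda theorem, a variant of the score can be computed in polynomial time. We combine it with a stopping rule that achieves $|m(\hat\theta)|\le\varepsilon$ with probability $1-\alpha$. The expected sample size is of order $\varepsilon^{-2-d/\beta}\log(1/\alpha)$, which is optimal.

Härdle and Nixdorf (1986) carried the method of Robbins and Monro (1951) over to passive designs. Rate-optimal procedures are due to Tsybakov (1990) and Nazin, Polyak and Tsybakov (1992), and Müller (1985) studied plug-in estimators. Akhavan, Gogolashvili and Tsybakov (2024) treated strongly convex functions under an unknown design density. These results concern a unique, nondegenerate target. Under smoothness alone, Paquier, Tsybakov, Portier and Kalan (2026) proved that $\psi_n$ is the exact rate of *global* minimization. The notion of stability that we use for zeros is the robustness of Franek and Krčál (2015), who studied it for functions known without noise. We know of no earlier bound better than $\psi_n$ for estimating such zeros.

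Several ingredients of the selection rule are borrowed. Sampling as in (1) is the exponential mechanism of McSherry and Talwar (2007), and scores that count alterations of the data are studied by Asi and Duchi (2020). That stable selection preserves statistical validity is the theme of Dwork et al. (2015) and Zrnic and Jordan (2023). Our local repairs resemble those of Moser (2009), and the polynomial-time score is modeled on the matching decoder of Dennis et al. (2002). The usual guarantee for the exponential mechanism loses the logarithm of the number of candidates. The new point is that a guarantee of existence yields a score for which this loss does not occur.

Section 2 states the results and proves the selection theorem. Section 3 gives a discrete example and some applications. The remaining proofs are in Section 4.

## 2. Results

We write $|\cdot|$ for the maximum norm, except that $|\gamma|$ is the order of a multi-index $\gamma$. Let $\ell$ be the largest integer strictly smaller than $\beta>0$. The design is controlled by

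(A1) $X$ takes values in $D$ and has a density bounded below on $D$ by $f_0\in(0,1]$.

The errors satisfy

(A2) $E(e^{s\xi}|X)\le e^{\sigma^2s^2/2}$ for all real $s$ and every component $\xi$ of $Y-m(X)$, where $\sigma>0$.

Smoothness is expressed by

(A3) $m\in H(\beta,L)$, that is, $|\partial^\gamma m|\le L$ for $|\gamma|\le\ell$, and $|\partial^\gamma m(x)-\partial^\gamma m(x')|\le L|x-x'|^{\beta-\ell}$ for $|\gamma|=\ell$.

The existence of the target will follow from one of three conditions, in which $\rho\ge0$.

(A4.1) Every continuous $g:D\to\mathbb R^q$ with $\sup_D|g-m|\le\rho$ has a zero.

(A4.2) $q=1$ and $\min_{\partial D}m-\min_Dm>2\rho$.

(A4.3) $q=d$, and for each $i$ we have $m_i\le0$ on the face $x_i=0$ and $m_i\ge0$ on the face $x_i=1$.

For $d=q=1$, (A4.1) says that $\min m\le-\rho$ and $\max m\ge\rho$. For $q=d$ it holds if $m$ has nonzero degree on a subcube on whose boundary $|m|>\rho$. A continuous function satisfying (A4.3) has a zero by the Poincaré–Miranda theorem (Miranda, 1940).

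Positive constants $c,C,n_0,\ldots$ depend only on $d,q,\beta,L,\sigma,f_0$, and these quantities are taken as known. Estimators may be randomized. All lower bounds hold already for a uniform design with independent $N(0,\sigma^2I)$ errors.

We begin with the selection theorem. Let $V$ and $\mathcal J$ be finite sets, and let $A=\prod_{v\in V}A_v$ be a product of nonempty countable sets. To each $j\in\mathcal J$ attach a nonempty set $S_j\subset V$. A function on $A$, or a subset of $A$, is called *$j$-local* if it depends only on the coordinates in $S_j$.

**Theorem 1.** *Suppose that each $S_j$ meets at most $\Delta\ge1$ of the others. Let $E_j$ be $j$-local sets with $\bigcup_jE_j=A$. Then there is a randomized rule, depending only on the $S_j$ and $E_j$, that assigns to each $y\in A$ an index $J$ with $y\in E_J$ and has the following property. If it is applied to a random $W\in A$ with independent coordinates, then for all $j$-local functions $\varphi_j\ge0$,*

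$$(2)\qquad E\varphi_J(W)\le\kappa\,\max_jE\varphi_j(W),\qquad \kappa=2(\Delta+1)(2\Delta)^8 .$$

The constant does not depend on the number of candidates, and the rule knows neither the law of $W$ nor the losses $\varphi_j$. All our upper bounds at the pointwise rate rest on this argument, so we give it at once.

**Proof.** Join $i\ne j$ by an edge if $S_i\cap S_j\ne\emptyset$. Let $U_j$ consist of $j$ and its neighbors, and put $Z(y)=\{j:y\in E_j\}$. Different components of the graph involve disjoint sets of coordinates. If no component covered $A$ by itself, points avoiding the separate components could be combined into a point with $Z(y)=\emptyset$. We may therefore keep one covering component and assume that the graph is connected.

A *plan* for $(y,i)$ consists of a set $F\subset\mathcal J$, a point $z\in A$ that agrees with $y$ outside $\bigcup_{j\in F}S_j$, and a walk that starts at $i$ and meets $U_j$ for every $j\in Z(z)$. Its cost is the number of steps of the walk plus $4\,\#F$. Plans exist because the graph is connected. Let $u_y(i)$ be the least cost of a plan. We claim that, with $a=4$,

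$$(3)\qquad |u_y(i)-u_{y'}(i)|\le a\quad\text{if $y$ and $y'$ differ only within one set $S_j$,}$$

$$(4)\qquad \text{if } U_i\cap Z(y)=\emptyset,\ \text{ then } u_y(i')\le u_y(i)-1\ \text{ for some neighbor $i'$ of $i$.}$$

For (3), add $j$ to $F$. This turns a plan for $(y,i)$ into a plan for $(y',i)$.

For (4), take a cheapest plan for $(y,i)$, and among these one with $\#F$ minimal. Suppose that some $j'\in F$ is at distance at most 2 from $i$. Delete $j'$ from $F$, reset $z$ to $y$ on $S_{j'}$, and begin the walk with a round trip from $i$ to $j'$. The set $Z(z)$ changes only within $U_{j'}$, and the new walk visits $j'$, so this is again a plan. The round trip adds at most 4 to the cost and the deletion saves 4. This contradicts the minimality of $\#F$.

Thus every element of $F$ is at distance at least 3 from $i$. It follows that $z=y$ on $S_j$ for all $j\in U_i$, so that $U_i\cap Z(z)=U_i\cap Z(y)=\emptyset$. In other words, $i$ belongs to none of the sets $U_j$, $j\in Z(z)$, that the walk has to meet. But $Z(z)\neq\emptyset$, since the $E_j$ cover $A$. Hence the walk has a first step, to some $i'$, and deleting this step leaves a plan for $(y,i')$. This proves (4).

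The rest of the proof uses only (3) and (4). Put $\lambda=2\Delta$ and

$$Q_y(i)=\lambda^{-u_y(i)}\Big/\sum_{j}\lambda^{-u_y(j)},\qquad T(y)=\{i:U_i\cap Z(y)\ne\emptyset\}.$$

By (4), each $i\notin T(y)$ has a neighbor $i'$ with $Q_y(i)\le Q_y(i')/\lambda$. A given $i'$ is used at most $\Delta$ times, so $Q_y(T(y))\ge1-\Delta/\lambda=1/2$. The rule draws $i$ from $Q_y$ conditioned on $T(y)$, and takes for $J$ the first element of $U_i\cap Z(y)$ in a fixed ordering. Then

$$P(J=j\,|\,W)\le2Q_W(U_j).$$

Let $W^{(j)}$ be $W$ with its coordinates in $S_j$ replaced by independent copies. It has the law of $W$ and is independent of $\varphi_j(W)$. By (3), $Q_W\le\lambda^{2a}Q_{W^{(j)}}$. Therefore

$$E\varphi_J(W)\le2\sum_jE\{\varphi_j(W)Q_W(U_j)\}\le2\lambda^{2a}\sum_jE\varphi_j(W)\;EQ_W(U_j).$$

Since $\sum_jQ_W(U_j)\le\Delta+1$, we obtain (2) with $\kappa=2(\Delta+1)(2\Delta)^{2a}$. □

**Remark 1.** With $\varphi_j$ the indicator of $E_j$, (2) shows that local events of probability less than $1/\kappa$ cannot cover $A$. This is the local lemma of Erdős and Lovász (1975) for independent variables, with a worse constant. A partition of one coordinate into $\Delta+1$ equally likely events shows that $\kappa$ cannot be smaller than $\Delta+1$.

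We return to regression. A *local problem* assigns to each $g\in C^\ell(D,\mathbb R^q)$ a set of solutions $\mathrm{Sol}(g)\subset D$, subject to one requirement: if $g=g'$ in a neighborhood of $x$ in $D$, then $x$ is a solution for both functions or for neither. Put

$$|g|_{x,h}=\max_{|\gamma|\le\ell}h^{|\gamma|}|\partial^\gamma g(x)|,\qquad\|g\|_h=\sup_{x\in D}|g|_{x,h},\qquad h_n=1/\lceil n^{1/(2\beta+d)}\rceil .$$

The main result is

**Theorem 2.** *There are constants $C_0,C,n_0$ such that, for every local problem and every $n\ge n_0$, there are estimators $\hat\theta_n$ and $\hat m_n$ based on $n$ observations with the following property. Assume (A1), (A2), (A3) and*

$$(5)\qquad \mathrm{Sol}(g)\ne\emptyset\quad\text{whenever}\quad\|g-m\|_{h_n}\le C_0\psi_n .$$

*Then for every $t\ge1$, with probability at least $1-e^{-t^2}-n^{-2}$,*

$$\hat\theta_n\in\mathrm{Sol}(\hat m_n)\qquad\text{and}\qquad|\hat m_n-m|_{\hat\theta_n,h_n}\le Ct\,r_n .$$

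Thus $\hat\theta_n$ solves the estimated problem exactly, and at this point $m$ and its derivatives are estimated at the same rates as at a point fixed in advance.

For zeros, let

$$R_n(\rho)=\inf_{\hat\theta_n}\ \sup\ \{E|m(\hat\theta_n)|^2\}^{1/2},$$

where the supremum is over all distributions satisfying (A1), (A2), (A3) and (A4.1). The passage from one rate to the other is described in

**Theorem 3.** *Let $q\le d$ and $n\ge n_0$. Then*

$$c\,\psi_n\le R_n(\rho)\le C\psi_n\qquad\text{if}\quad0\le\rho\le c_0\psi_n,$$

$$R_n(\rho)\le Cr_n\qquad\text{if}\quad C_0\psi_n\le\rho\le L/8 .$$

*If $q=d$, then also $R_n(\rho)\ge c\,r_n$ for all $\rho\le L/8$. Both upper bounds are attained by one estimator, which does not depend on $\rho$.*

**Remark 2.** Without nondegeneracy, the distance to the zero set is not controlled by the size of $m$, and this is why we use the loss $|m(\hat\theta_n)|$. If $|m(x)|$ is at least a fixed multiple of the distance from $x$ to the zero set, the upper bounds carry over to that distance. For $q<d$ we do not claim that $r_n$ is optimal.

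For extrema, let $\Lambda(x)$ be the negative part of the smallest eigenvalue of the Hessian of $m$ at $x$.

**Theorem 4.** *Let $\beta>1$ and $n\ge n_0$. There is an estimator $\hat\theta_n$ such that, under (A1), (A2), (A3) and (A4.2) with $\rho\ge C_0\psi_n$,*

$$E|\nabla m(\hat\theta_n)|^2\le Cn^{-2(\beta-1)/(2\beta+d)},$$

*and, if $\beta>2$,*

$$E\Lambda(\hat\theta_n)^2\le Cn^{-2(\beta-2)/(2\beta+d)} .$$

*The first rate is minimax over this class for $C_0\psi_n\le\rho\le\rho_0$, where $\rho_0$ is a constant.*

So the first and second order conditions for a minimum can be met without convexity and without a logarithmic factor. The gradient rate is the one known for the minimizer of a strongly convex function (Tsybakov, 1990).

We make no claim that the rule of Theorem 1 can be computed efficiently. Under (A4.3), an efficient procedure with prescribed accuracy is provided by

**Theorem 5.** *Let $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/4$. There are a stopping time $N$, depending only on the design points, and an estimator $\hat\theta$ based on the first $N$ observations such that, under (A1), (A2), (A3) and (A4.3),*

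$$P(|m(\hat\theta)|\le\varepsilon)\ge1-\alpha,\qquad EN\le C\varepsilon^{-2-d/\beta}\log(1/\alpha).$$

*For fixed $d$ and $\beta$, the number of arithmetic operations is polynomial in $N$. Every sequential procedure that satisfies the first inequality throughout this class has $EN\ge c\,\varepsilon^{-2-d/\beta}\log(1/\alpha)$ for some member of the class.*

**Remark 3.** The constants inherited from $\kappa$ are large, so these are results about rates. Unlike stochastic approximation, our procedures keep running sums for every cell.

## 3. An Example and Some Applications

The simplest instance of Theorem 1 is a string of $K+1$ signs that begins with $-$ and ends with $+$. Each interior sign is reversed independently with probability $p\in(0,1/2)$. We see the result once and must point to a place where the original string changes sign. If the original has a single change, in the middle, then the observed string has about $2p(1-p)K$ changes. The leftmost of these, or one drawn uniformly, is false with probability tending to one as $K\to\infty$.

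Now take $S_j=\{j-1,j\}$, let $E_j$ be the set of strings that change sign there, and let $\varphi_j$ indicate that one of the two signs differs from the original. By (2), the selected change is a true one with probability at least $1-2\kappa p$. This holds for every $K$ and every original string.

The same argument gives a noisy form of Sperner's lemma. Consider a triangulation of a $d$-simplex in which each small $d$-simplex meets at most $\Delta$ others. Suppose that each label of a Sperner labeling is replaced, independently and with probability at most $p$, by another label admissible at that vertex. From the corrupted labels alone one can select a simplex that is fully labeled in the *original* labeling with probability at least $1-(d+1)\kappa p$, however fine the triangulation.

A first application is calibration, that is, solving $m(x)=y_0$. In their study of age and weight, Härdle and Nixdorf (1986) restricted the range of ages in order to obtain a single crossing. Under (A1)–(A3), Theorem 5 applied to $Y-y_0$ needs only $m(0)\le y_0\le m(1)$. Similarly, if $m$ maps $D$ into itself, the regression function of $X-Y$ satisfies (A4.3). An $\varepsilon$-approximate Brouwer fixed point can then be found with the sample size of Theorem 5, with no contraction assumption.

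Finally, let $q=d$ and $\beta>1$, and regard $m_i(x)$ as the expected payoff of a player who controls $x_i$. Call $x$ a solution for $g$ if $\partial_ig_i(x)(s-x_i)\le0$ for all $i$ and all $s\in[0,1]$. This is a local problem. Every $g\in C^1$ has a solution, by Brouwer's theorem applied to the projection of $x+(\partial_ig_i(x))_i$ onto $D$, so (5) is automatic. Under (A1)–(A3), Theorem 2 yields a point at which the first order equilibrium conditions of the true game hold up to $O_P(n^{-(\beta-1)/(2\beta+d)})$.

## 4. Proofs

We first construct local polynomial estimators that use disjoint sets of observations. Let $1/h$ be an integer and $V=h\mathbb Z^d\cap D$. Let $D_j$, $j\in\mathcal J$, be the closed cells of this grid, and let $S_j$ be the set of corners of $D_j$. We can take $\Delta=3^d-1$.

Let $M$ be the number of multi-indices of order at most $\ell$. For $w=(w_\gamma)\in\mathbb R^{qM}$ and $v\in V$ put

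$$P_{v,w}(x)=\sum_{|\gamma|\le\ell}w_\gamma\Big(\frac{x-v}h\Big)^\gamma,\qquad\tau_v=\big(h^{|\gamma|}\partial^\gamma m(v)/\gamma!\big)_{|\gamma|\le\ell}.$$

By (A3) and Taylor's formula,

$$(6)\qquad|P_{v,\tau_v}-m|_{x,h}\le Ch^\beta\qquad\text{for }x\in D,\ |x-v|\le h .$$

Fix $M$ points of $(0,1)^d$ at which interpolation by polynomials of degree at most $\ell$ is uniquely solvable. By continuity there are disjoint cubes $\Gamma_1,\dots,\Gamma_M\subset(0,1)^d$ around these points with the following property. For all probability measures $\mu_i$ on $\Gamma_i$, the matrix $(\int u^\gamma d\mu_i(u))_{i,\gamma}$ has an inverse bounded by a constant.

The *windows* of $v$ are the images of the $\Gamma_i$ under the map $u\mapsto v+\frac h2(\pm u_1,\dots,\pm u_d)$, where the minus sign is taken exactly in those coordinates in which $v$ equals 1. All windows, for all $v$, are disjoint subsets of $D$. By (A1) each has probability at least $c_1h^d$.

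Let $N(h,k)$ be the first time at which every window contains $k$ design points. Define $\hat w_v$ as the solution $w$ of the $M$ vector equations

$$(7)\qquad\sum\{Y_s-P_{v,w}(X_s)\}=0,$$

one for each window of $v$, where the sum runs over the first $k$ observations in that window.

**Lemma 1.** *Assume (A1), (A2), (A3). The $\hat w_v$, $v\in V$, are well defined and independent, and for $t>0$,*

$$(8)\qquad P\big(|\hat w_v-\tau_v|>C(h^\beta+tk^{-1/2})\big)\le2qMe^{-t^2}.$$

*For integers $s\ge2k/(c_1h^d)$,*

$$(9)\qquad P(N(h,k)>s)\le Ch^{-d}\exp(-c_1sh^d/8).$$

**Proof.** Condition on the sequence that records in which window, if any, each design point falls. The observations used in (7) are then independent, and each has the law of $(X,Y)$ given that $X$ lies in its window. This joint law does not depend on the conditioning sequence, which proves independence.

Divide (7) by $k$. The matrix of the system is one of the matrices above, with its columns multiplied by $\pm2^{-|\gamma|}$, so its inverse is bounded. By (6),

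$$|\hat w_v-\tau_v|\le C\big(h^\beta+\max_{i\le M}|\bar\xi_i|\big),$$

where $\bar\xi_i$ is the mean of the $k$ errors in the $i$th window. By (A2), each of the $qM$ components exceeds $\sigma t\sqrt{2/k}$ in absolute value with probability at most $2e^{-t^2}$. This gives (8).

At time $s$ the number of points in a window is binomial with mean at least $c_1sh^d\ge2k$. By Chernoff's inequality it is smaller than $k$ with probability at most $\exp(-c_1sh^d/8)$. Summing over the windows gives (9). □

Fix a piecewise polynomial function $\chi\in C^\ell(\mathbb R^d)$, with compact support in $(-1,1)^d$, whose integer translates sum to one. For $y=(y_v)_{v\in V}$ define

$$g_y(x)=\sum_{v\in V}\chi\Big(\frac{x-v}h\Big)P_{v,y_v}(x).$$

**Lemma 2.** *In a neighborhood of $D_j$, the function $g_y$ depends only on $(y_v)_{v\in S_j}$. Under (A3), for $x\in D_j$,*

$$|g_y-m|_{x,h}\le C\big(h^\beta+\max_{v\in S_j}|y_v-\tau_v|\big).$$

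**Proof.** The terms with $v\notin S_j$ vanish near $D_j$. There we have

$$g_y-m=\sum_{v\in S_j}\chi\Big(\frac{\cdot-v}h\Big)\big\{P_{v,y_v-\tau_v}+(P_{v,\tau_v}-m)\big\}.$$

Now use (6) and Leibniz's rule. □

Below, $[w]$ denotes the vector $w$ with each component rounded to a nearest multiple of $h^\beta$, where $h$ is the mesh in use. After rounding, all our choices are functions of countably valued quantities, and are therefore measurable.

**Proof of Theorem 2.** The first $\lfloor n/2\rfloor$ observations provide a pilot estimator. Use the mesh

$$b_n=1/\lceil(n/\log n)^{1/(2\beta+d)}\rceil\ \ge h_n$$

with $k=\lfloor c_1nb_n^d/8\rfloor$, and let $\tilde m=g_y$ with $y_v=[\hat w_v]$. If the windows are not filled in time, put $\tilde m=0$. By (9) this has probability $o(n^{-2})$. Apply (8) with $t^2=4\log n$ at each of the at most $Cn$ vertices, and then Lemma 2. For a suitable constant $C_1$ and large $n$, the event

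$$\Omega=\{\|\tilde m-m\|_{b_n}\le C_1\psi_n\}$$

has probability at least $1-n^{-2}/2$.

For the second stage take $h=h_n$ and $k=\lfloor c_1nh^d/8\rfloor$, so that $h^\beta+k^{-1/2}\le Cr_n$. Compute the $\hat w_v$ from the observations after time $\lfloor n/2\rfloor$. For the moment we let sampling continue until all windows are filled.

Define $\tilde\tau_v$ like $\tau_v$, with $\tilde m$ in place of $m$. Put

$$B_v=\{w:|w-\tilde\tau_v|\le C_1\psi_n\},\qquad A_v=\{[w]:w\in B_v\},\qquad W_v=[\pi_v\hat w_v],$$

where $\pi_v$ is the componentwise projection onto $B_v$. On $\Omega$ we have $\tau_v\in B_v$, because $h\le b_n$. Hence, on $\Omega$,

$$(10)\qquad|W_v-\tau_v|\le|\hat w_v-\tau_v|+h^\beta .$$

Moreover $|y_v-\tau_v|\le2C_1\psi_n+h^\beta$ for all $y_v\in A_v$. By Lemma 2 there is a constant $C_0\ge C_1$ such that, on $\Omega$,

$$(11)\qquad\|g_y-m\|_h\le C_0\psi_n\qquad\text{for every }y\in A=\prod_vA_v .$$

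Let $E_j=\{y\in A:\mathrm{Sol}(g_y)\cap D_j\ne\emptyset\}$. These sets are determined by the pilot. They are $j$-local, by Lemma 2 and the locality of the problem. If they cover $A$, apply the rule of Theorem 1 to $W$, put $\hat m_n=g_W$, and let $\hat\theta_n$ be a point of $\mathrm{Sol}(g_W)\cap D_J$. Otherwise use the default estimators, namely $\hat m_n=\tilde m$ and a minimizer $\hat\theta_n$ of $|\tilde m|$.

Condition on the first stage and suppose that $\Omega$ holds. By (5) and (11) the $E_j$ cover $A$, and by Lemma 1 the $W_v$ are independent. Given $t\ge1$, put

$$t_1^2=t^2+\log(2^{d+1}qM\kappa),$$

so that $t_1\le Ct$. Let $\varphi_j(y)$ be the indicator of $\max_{v\in S_j}|y_v-\tau_v|>C't\,r_n$. If the constant $C'$ is large enough, (10) and (8) with $t_1$ give $E\varphi_j(W)\le e^{-t^2}/\kappa$ for every $j$. By (2), $\varphi_J(W)=0$ with conditional probability at least $1-e^{-t^2}$. In that case Lemma 2 gives $|\hat m_n-m|_{\hat\theta_n,h}\le Ct\,r_n$.

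To use only $n$ observations, we also return the default estimators if the windows of the second stage are not filled by time $n$. By (9) this has probability at most $n^{-2}/2$ for large $n$. □

The lower bounds use two standard facts; see Tsybakov (2009, Chapter 2). If two laws have Kullback divergence at most $B$, the two error probabilities of any test sum to at least $e^{-B}/2$. If $K$ laws each have divergence at most $B$ from a common law, then any rule for identifying them errs, under one of them, with probability at least $1-(B+\log2)/\log K$ (Fano's inequality). For a uniform design and Gaussian errors, the divergence per observation between $m$ and $m'$ is $\|m-m'\|_{L^2}^2/(2\sigma^2)$.

**Proof of Theorem 3.** Apply Theorem 2 with $\mathrm{Sol}(g)=g^{-1}(0)$. If $\rho\ge C_0\psi_n$, then (A4.1) implies (5). Thus

$$P(|m(\hat\theta_n)|>Ct\,r_n)\le e^{-t^2}+n^{-2},\qquad t\ge1 .$$

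Since $|m|\le L$, integration gives $E|m(\hat\theta_n)|^2\le Cr_n^2+L^2n^{-2}\le C'r_n^2$.

Now let $\rho\ge0$ be arbitrary. In every case $\hat\theta_n$ minimizes $|\hat m_n|$, and on $\Omega$ we have $\sup|\hat m_n-m|\le C_0\psi_n$. As $m$ has a zero, $|m(\hat\theta_n)|\le2C_0\psi_n$ on $\Omega$. This proves the other upper bound.

For the lower bound $c\psi_n$, fix a smooth $\Phi:\mathbb R^d\to\mathbb R^q$ that equals the first unit vector $e_1$ outside a compact subset of $(0,1)^d$ and satisfies $\Phi_i(u)=u_i-\frac12$ on $[\frac14,\frac34]^d$ for $i\le q$. Write $b=b_n$. For each of the $b^{-d}$ cells of mesh $b$, with lower corner $v_j$, put

$$m^{(j)}(x)=\eta b^\beta\,\Phi((x-v_j)/b).$$

For a small constant $\eta$ these functions belong to $H(\beta,L)$. Apply the Poincaré–Miranda theorem in the first $q$ coordinates of the inner cube, keeping the other coordinates fixed. It shows that $m^{(j)}$ satisfies (A4.1) with $\rho=\eta b^\beta/4$, which is at least $c_0\psi_n$ for $c_0=\eta2^{-\beta-2}$.

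For $n$ observations, the divergence of $m^{(j)}$ from the constant function $\eta b^\beta e_1$ is at most $C\eta^2nb^{2\beta+d}\le C\eta^2\log n$. The logarithm of the number of cells is at least $c\log n$. If $\eta$ is small, Fano's inequality shows that for some $j$ the estimator misses the interior of cell $j$ with probability at least $1/2$ under $m^{(j)}$. Outside that interior $|m^{(j)}|=\eta b^\beta\ge c\psi_n$, and the bound follows.

Finally let $q=d$ and $\nu=\min(\beta,1)$. Let $x^0$ be the center of $D$, and define $m^0\in H(\beta,L/2)$ by

$$m_i^0(x)=\tfrac L4\,\mathrm{sign}(x_i-\tfrac12)\,|x_i-\tfrac12|^\nu .$$

Fix a smooth $\phi$, supported in $(-1,1)^d$, with $\phi=1$ on $[-\frac12,\frac12]^d$. For $0<h\le1/2$ put

$$(12)\qquad m^\pm(x)=m^0(x)\pm\eta h^\beta\phi((x-x^0)/h)\,e_1 .$$

For small $\eta$ both functions belong to $H(\beta,L)$. They agree with $m^0$ on $\partial D$. Hence they satisfy (A4.3), and also (A4.1) for $\rho\le L/8$. If $|x-x^0|\le h/2$, then $|m^+(x)-m^-(x)|=2\eta h^\beta$. Otherwise $|m^+(x)+m^-(x)|\ge\frac L2(h/2)^\nu$. Therefore

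$$(13)\qquad|m^+(x)|+|m^-(x)|\ge c_2h^\beta\qquad\text{for all }x\in D .$$

The divergence per observation is at most $Ch^{2\beta+d}$, so for $h=h_n$ the divergence of the samples is bounded. Consider the test that chooses the sign for which $|m^\pm(\hat\theta_n)|$ is smaller. Under one of the two functions it errs with probability at least $c$, and by (13) an error entails a loss of at least $c_2h_n^\beta/2$. □

**Proof of Theorem 4.** Let $\mathrm{Sol}(g)$ be the set of local minima of $g$ in the interior of $D$. If $\sup|g-m|\le\rho$, then (A4.2) gives $\min_{\partial D}g>\min_Dg$. So (5) holds.

At a solution, the gradient of $\hat m_n$ vanishes and, if $\beta>2$, its Hessian is positive semidefinite. On the event of Theorem 2 we therefore have $|\nabla m(\hat\theta_n)|\le Ct\,r_n/h_n$ and, if $\beta>2$, $\Lambda(\hat\theta_n)\le Ct\,r_n/h_n^2$. Both losses are bounded, and integration gives the upper bounds.

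For the lower bound put $\nu=\min(\beta,2)$, $\phi_1(u)=u_1\phi(u)$, $h=h_n$ and

$$m^\pm(x)=\eta\sum_i|x_i-\tfrac12|^\nu\pm\eta h^\beta\phi_1((x-x^0)/h).$$

For small $\eta$ these functions belong to $H(\beta,L)$. They vanish at $x^0$ and are at least $\eta/4$ on $\partial D$, so (A4.2) holds for $\rho\le\rho_0=\eta/9$. Considering the difference for $|x-x^0|\le h/2$ and the sum elsewhere, we get $|\nabla m^+|+|\nabla m^-|\ge ch^{\beta-1}$ on $D$. The testing argument following (13) completes the proof. □

**Proof of Theorem 5.** With a large constant $C_2$, put

$$h=1/\lceil(C_2/\varepsilon)^{1/\beta}\rceil,\qquad k=\lceil C_2^2\varepsilon^{-2}\log(1/\alpha)\rceil,\qquad N=N(h,k).$$

Summing (9) over $s\ge Ch^{-d}(k+\log(1/h))$ gives

$$EN\le C'h^{-d}(k+\log(1/h))\le C''\varepsilon^{-2-d/\beta}\log(1/\alpha).$$

No pilot is needed. We take $A_v=h^\beta\mathbb Z^{dM}$ and $W_v=[\hat w_v]$.

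Refine the grid to the largest mesh $\delta$ such that $h/\delta$ is an integer and $dL\delta^{\min(\beta,1)}\le\varepsilon/2$. Then each component of $m$ oscillates by at most $\varepsilon/2$ on each fine cube. Triangulate the fine cube with lower corner $z$ into the $d!$ simplices with vertices

$$z,\quad z+\delta e_{\pi(1)},\quad\dots,\quad z+\delta(e_{\pi(1)}+\dots+e_{\pi(d)}),$$

where $\pi$ runs through the permutations of $\{1,\dots,d\}$.

Given $y\in A$, attach $d$ bits to each fine vertex $z$. The $i$th bit is 0 if $z_i=0$, is 1 if $z_i=1$, and otherwise indicates whether the $i$th component of $g_y(z)$ is positive. Label $z$ by the number of leading zeros of this bit string, and call a simplex *complete* if its vertices carry all the labels $0,\dots,d$. The cubical Sperner lemma of Kuhn (1960) states that, for any bits with these boundary values, the number of complete simplices is odd.

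Let $E_j$ be the set of $y$ for which $D_j$ contains an odd number of complete simplices. By Lemma 2 it is $j$-local. Each simplex lies in exactly one cell, so $Z(y)=\{j:y\in E_j\}$ has odd cardinality for every $y$.

We now change the score in the proof of Theorem 1. In the graph of the cells, let $u_y(i)$ be the least number of edges in a subgraph whose set of vertices of odd degree is the symmetric difference $Z(y)\triangle\{i\}$. Such a subgraph exists, because the graph is connected and this set has even cardinality. A smallest one can be found in polynomial time (Edmonds and Johnson, 1973).

If $i\notin Z(y)$, then $i$ has odd degree in a smallest subgraph. Deleting an edge $ii'$ leaves a subgraph whose odd vertices are $Z(y)\triangle\{i'\}$. This proves (4).

If $y$ and $y'$ differ only within $S_j$, then $G=Z(y)\triangle Z(y')$ is a subset of $U_j$ of even cardinality. The at most $\Delta$ edges from $j$ to $G\setminus\{j\}$ form a subgraph whose odd vertices are exactly $G$. Taking symmetric differences of edge sets proves (3) with $a=\Delta$.

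The last part of the proof of Theorem 1 now gives a rule $J$ that satisfies (2) with a constant depending only on $d$. As in the proof of Theorem 2, (8) and Lemma 2 show that with probability at least $1-\alpha$,

$$(14)\qquad\sup_{D_J}|g_W-m|\le C\Big(h^\beta+\sqrt{\log(1/\alpha)/k}\Big)\le\varepsilon/2,$$

provided $C_2$ is large enough.

Let $\hat\theta$ be a vertex of a complete simplex in $D_J$, and fix $i\le d$. At the vertex with label $d$ the $i$th bit is 0, so $m_i\le\varepsilon/2$ there, by (14) or by (A4.3). At the vertex with label $i-1$ the $i$th bit is 1, so $m_i\ge-\varepsilon/2$ there. By the choice of $\delta$, $|m_i(\hat\theta)|\le\varepsilon$. The numbers of cells and simplices are polynomial in $1/\varepsilon$, and $N\ge k$, so the computation is polynomial in $N$.

For the lower bound use (12) with $c_2h^\beta=3\varepsilon$, which is possible for $\varepsilon\le\varepsilon_0$. By (13), the event $\{|m^+(\hat\theta)|\le\varepsilon\}$ has probability at least $1-\alpha$ under $m^+$ and at most $\alpha$ under $m^-$. By the inequality of Wald (1947), the expected sample size under $m^+$, multiplied by the divergence per observation, is at least $(1-2\alpha)\log\{(1-\alpha)/\alpha\}$. Hence

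$$EN\ge c\,h^{-2\beta-d}\log(1/\alpha)\ge c'\varepsilon^{-2-d/\beta}\log(1/\alpha).\qquad\square$$
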